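# The optimal information capacity of recurrent McCulloch–Pitts networks for fixed point retrieval of sparse memory states

Claude

*Autonomous unpublished manuscript*

**Abstract.** The information capacity of Palm and Sommer measures what the fixed points of activity $k$ of an $n$-neuron network reveal about a random set of memory states of that activity. For two Hebbian rules they found 0.35 and 0.36 bits per synapse. We determine the optimum over all storing processes, admitting non-local rules and self-couplings. For $a\ln n\le k\le n^{1/5}$ it is asymptotically $\frac12\,\mathrm{ld}\binom nk$ bits per synapse. One can store $(\frac12-\varepsilon)n^2$ states with no spurious state and a vanishing fraction of unstable ones, whereas no network meets the quality criterion with $(\frac12+\varepsilon)n^2$ states. In the same range, $b$-bit weights have capacity asymptotic to $b$ if $\ln n\,\ln^2k\ll b\ll\mathrm{ld}\binom nk$, and symmetric weights with individual thresholds reach at least a quarter of the optimum. The results concern fixed points only, not basins of attraction.

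## 1. Introduction

How much do the fixed points of a recurrent network tell about the patterns it has learned? Palm and Sommer [1] made this question precise by their information capacity $C$, which takes account of both unstable memory states and spurious states. For sparse patterns they calculated $C=\frac12\ln2$ for the clipped Hebb rule and $C=1/(4\ln2)$ for the Hebb rule. What could the best learning rule achieve? For the stability of the patterns alone, the optimum was studied by Gardner [2] and, for discrete weights, by Gutfreund and Stein [3]. For the information capacity we know of no published value above $1/(4\ln2)$.

We answer the second question for the criterion of [1] when the activity satisfies $a\ln n\le k\le n^{1/5}$. For a relative form of that criterion we answer it whenever $k\to\infty$ and $k\le n^{1-\gamma}$. The optimum is half a memory state per synapse, so $C$ diverges like $\frac12\mathrm{ld}\binom nk$. It is reached by a non-local storing process.

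Counting networks would allow one memory state per synapse. The missing factor of two has a geometric reason. If spurious states are to be rare, a typical memory state must lie very close to the thresholds of at least two neurons, and each neuron can have only about $n$ memory states that close.

Section 2 defines the capacities and section 3 estimates the retrieval error. Section 4 states and proves the results, using four propositions from the appendices. Section 5 discusses earlier work and the limits of the results.

### 1.1. The model

We identify a state $x\in\{0,1\}^n$ with its set of active neurons and put

$$\mathcal M_k:=\{x:|x|=k\},\qquad L:=\mathrm{ld}\,\sharp\mathcal M_k=\mathrm{ld}\tbinom nk,$$

where ld is the binary logarithm. With fixed $\gamma,a>0$ we consider

$$\text{the wide range}\qquad k\to\infty,\quad k\le n^{1-\gamma},\tag{1.1}$$

$$\text{the narrow range}\qquad a\ln n\le k\le n^{1/5}.\tag{1.2}$$

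In both, $L/\ln n\to\infty$. "With high probability" (whp) means with probability tending to one as $n\to\infty$.

The memory states form a uniformly random set $S\subset\mathcal M_k$ of size $M\le\frac12\sharp\mathcal M_k$. For $M\le n^3$ we may draw them independently, since whp no repetition occurs.

A network has real weights $c_{ij}$ and thresholds $\Theta_j$. Its update is

$$x_j'=H\Big[\sum_ic_{ij}x_i-\Theta_j\Big],$$

where $H$ is the Heaviside function with $H[0]=1$. A *storing process* is any rule, possibly randomized, that assigns a network to $S$.

## 2. Quality criteria and optimal capacity

Retrieval returns the set $\mathcal F:=\{x\in\mathcal M_k:x'=x\}$. The states of $S\setminus\mathcal F$ are *unstable* and those of $\mathcal F\setminus S$ are *spurious*. In [1] it is assumed that $\sharp\mathcal F\ll\sharp\mathcal M_k$. We require only that $\sharp\mathcal F\le\frac12\sharp\mathcal M_k$ whp.

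Let $I(p)$ be the binary entropy. As in [1], the stored information is $I(S):=2^LI(M2^{-L})$. The correction information is $I(S\mid\mathcal F):=I_{\rm um}+I_{\rm ss}$, where

$$I_{\rm um}=\sharp(\mathcal M_k\setminus\mathcal F)\;I\!\left(\frac{\sharp(S\setminus\mathcal F)}{\sharp(\mathcal M_k\setminus\mathcal F)}\right),\qquad I_{\rm ss}=\sharp\mathcal F\;I\!\left(\frac{\sharp(\mathcal F\setminus S)}{\sharp\mathcal F}\right).$$

We use two quality criteria, with convergence in probability:

$$\text{strict}\qquad I(S\mid\mathcal F)/n^2\to0,\tag{2.1}$$

$$\text{relative}\qquad I(S\mid\mathcal F)/I(S)\to0.\tag{2.2}$$

The strict criterion is that of [1]. The two agree when $I(S)$ has order $n^2$, as it has for the Hebbian rules. At higher loads (2.1) implies (2.2).

A class of networks has *information capacity* $C\sim c_n$ under a criterion if the following holds for every $\varepsilon>0$. Some storing process in the class meets the criterion with $I(S)/n^2\ge(1-\varepsilon)c_n$, and none meets it with $I(S)/n^2\ge(1+\varepsilon)c_n$.

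## 3. Explicit bounds on the retrieval error

For $1\le m\le N$ we have

$$m\,\mathrm{ld}(N/m)\le N\,I(m/N)\le m\,\mathrm{ld}(eN/m).$$

Let $M\le n^3$. Since $\ln n=o(L)$, it follows that

$$I(S)\sim ML,\qquad I_{\rm um}=(1+o(1))\,L\,\sharp(S\setminus\mathcal F).\tag{3.1}$$

If $\mathcal F\subseteq S$, then $I_{\rm ss}=0$. If instead $\sharp\mathcal F\ge n^{-c}2^L$ for a constant $c$, then $I(p)=I(1-p)$ gives

$$I_{\rm ss}\ge(1-o(1))\,L\,\sharp(S\cap\mathcal F).\tag{3.2}$$

Now let $M$ be arbitrary, and suppose that a class of networks produces at most $2^D$ sets $\mathcal F$. Given $\mathcal F$ and $\sharp(S\cap\mathcal F)$, there are at most $2^{I(S\mid\mathcal F)}$ possible sets $S$. The total number of sets $S$ is at least $2^{I(S)}/(2^L+1)$. Hence, except with probability $(M+1)(2^L+1)2^{-3L}\to0$, all networks of the class satisfy

$$I(S\mid\mathcal F)\ge I(S)-D-3L.\tag{3.3}$$

## 4. Calculation of the optimal capacities

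**Theorem 1.** *Networks with real weights have information capacity*

$$C\sim\tfrac12\,\mathrm{ld}\tbinom nk$$

*under the strict criterion in the narrow range, and under the relative criterion in the wide range. More precisely, the following holds in the wide range for fixed $\varepsilon>0$.*

*(a) If $M\le(\frac12-\varepsilon)n^2$, there is a storing process with a global threshold for which whp no state of $\mathcal M_k$ is spurious and only $o(M)$ memory states are unstable.*

*(b) If $M\ge(\frac12+\varepsilon)n^2$, no storing process meets (2.2).*

**Theorem 2.** *In the narrow range let $\ln n\,\ln^2k\ll b\ll L$. Networks with integer weights $|c_{ij}|\le2^b$ have capacity $C\sim b$ under either criterion. In the same range of $k$, the capacity of theorem 1 is reached with $b=(1+o(1))L$.*

**Theorem 3.** *In the narrow range let $M\le(\frac18-\varepsilon)n^2$. Then (2.1) can be met, whp without spurious states, by symmetric weights and individual thresholds.*

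In the proofs $0<\varepsilon<1/10$ is fixed, and we obtain the statements with constant multiples of $\varepsilon$ in place of $\varepsilon$.

### 4.1. The upper bounds

On $\mathcal M_k$ the threshold can be absorbed into the weights: $x_j'=H[w_j\cdot x]$ with $w_j:=(c_{ij}-\Theta_j/k)_i$.

Let first $M\le n^3$, and put $\delta:=n^{-11/\varepsilon}$ and $\beta:=n^{-30/\varepsilon^2}$. We show that whp, for all networks simultaneously,

$$\sharp\mathcal F\le\beta2^L\quad\Longrightarrow\quad\sharp(S\cap\mathcal F)\le(\tfrac12+2\varepsilon)n^2.\tag{4.1}$$

Proposition 1 provides a family $\mathcal G$, independent of $S$, of at most $(n^4/\delta)^n$ maps $g:\mathcal M_k\to\{0,1,*\}$. Each takes the value $*$ on at most a fraction $\delta$ of $\mathcal M_k$. For every neuron $j$ of any network there is $g_j\in\mathcal G$ with $g_j(x)=x_j'$ whenever $g_j(x)\ne*$. We call $j$ *undecided* at $x$ if $g_j(x)=*$.

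*Memory states with at least two undecided neurons.* The probability that some $g\in\mathcal G$ takes the value $*$ at more than $(1+\varepsilon)n$ memory states is at most

$$(n^4/\delta)^n\,(M\delta)^{(1+\varepsilon)n}\le\big(n^{7+3\varepsilon}\delta^{\varepsilon}\big)^n\le n^{-n}.$$

Summing over the $n$ neurons, whp every network has at most $(1+\varepsilon)n^2/2$ memory states at which two or more neurons are undecided.

*Memory states with at most one undecided neuron.* For $j\le n$ and $s\in\{0,1\}$ put

$$B_{js}:=\{x\in\mathcal M_k:\ x_j=s,\ g_i(x)=x_i\text{ for all }i\ne j\},\qquad\mathcal H_{js}:=\{y\in\mathbb R^n:H[w_j\cdot y]=s\}.$$

The sets $B_{js}$ depend only on $(g_1,\dots,g_n)$. Every point of $B_{js}\cap\mathcal H_{js}$ is a fixed point. Conversely, every point of $\mathcal F$ with at most one undecided neuron lies in one of these intersections.

Suppose that $\sharp\mathcal F\le R:=\beta2^L$ and that $m:=\lceil\varepsilon n^2\rceil$ stable memory states have at most one undecided neuron. They can be sorted into $2n$ classes $(j,s)$. Each class lies in $B_{js}$ and in a half-space that contains at most $R$ points of $B_{js}$.

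Fix $(g_1,\dots,g_n)$, the indices of the $m$ memory states and their classes. By proposition 2, a class of size $m_{js}$ has this property with probability at most $(m+1)^n(m\beta)^{m_{js}}$. Different classes are independent. The total probability is therefore at most

$$(n^4/\delta)^{n^2}(2nM)^m(m+1)^{2n^2}(m\beta)^m\le n^{(8+11/\varepsilon)n^2}\,(n^7\beta)^{\varepsilon n^2}\le n^{-n^2}.$$

Together the two estimates prove (4.1).

Now let $(\frac12+3\varepsilon)n^2\le M\le n^3$. If $\sharp\mathcal F\le\beta2^L$, then (4.1) leaves at least $\varepsilon M$ unstable states, and (3.1) applies. Otherwise we add (3.1) and (3.2). In both cases

$$I(S\mid\mathcal F)\ge(\varepsilon-o(1))\,I(S).$$

For $M>n^3$ we have $I(S)\ge(1-o(1))n^3L$. By (A1), we may use (3.3) with $D=n^2(L+2)$, so (2.2) fails again. This proves theorem 1(b).

With integer weights $|c_{ij}|\le2^b$, a neuron has $O(k2^b)$ inequivalent thresholds. Thus (3.3) holds with $D=(1+o(1))bn^2$, which gives the upper bound in theorem 2.

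### 4.2. The storing process

We sort the states into buckets that hold fewer than $n$ memory states each. To each bucket we assign $t+1$ neurons, which check $t$ linear equations satisfied by its memory states.

In the wide range take $t=1$ and a fixed integer $r\ge2$ with $r>1/\gamma$. In the narrow range take $r=2$ and any integer $1\le t\le k$. Let

$$q:=\Big\lfloor\Big(\frac{(1-\varepsilon)n}{t+1}\Big)^{1/r}\Big\rfloor,\qquad M\le\frac{(1-4\varepsilon)n^2}{t+1}.\tag{4.2}$$

In both cases $\ln n=o(q)$ and $kqt=o(n)$.

*Tests.* Suppose that each neuron $j$ carries an affine function $\phi_j(x)=\phi_{0j}+\sum_i\phi_{ij}x_i$ with integer coefficients, called its test. Put

$$c_{ij}:=k\phi_{ij}+\phi_{0j}+\Lambda\delta_{ij},\qquad\Theta:=1,\qquad\Lambda:=1+k\max_{j,\,x\in\mathcal M_k}|\phi_j(x)|.$$

On $\mathcal M_k$ the input to neuron $j$ is $k\phi_j(x)+\Lambda x_j$. Hence

$$\mathcal F=\{x\in\mathcal M_k:\ \phi_j(x)\le0\text{ for all }j\notin x\}.\tag{4.3}$$

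We say that $x$ *passes* $\phi$ if $\phi(x)\le0$. A test carried by $k+1$ neurons is passed by every $x\in\mathcal F$, because one of its carriers is inactive.

*Addresses.* Let $p:=k/n$, $\omega:=\min(\sqrt k,\ln n)$ and $h:=\lceil\omega/p\rceil=o(n)$. Choose disjoint *zones* $T_1,\dots,T_r$ of $h$ neurons each, and number the positions in each zone $0,\dots,h-1$.

Give position $j$ the mass $pe^{-pj}$. The total mass of a zone is at most $1+p$, and $p=o(1/q)$. So $T_s$ can be cut into consecutive blocks $T_{s1},\dots,T_{sq}$, each of mass at most $(1+o(1))/q$.

Call $x$ *regular* if it meets every zone and if, in each zone, the first block it meets contains exactly one of its active neurons. The numbers of these blocks form its *address* $(l_1,\dots,l_r)$. Define

$$\sigma_{sl}(x):=|x\cap T_{sl}|-1-k\sum_{l'<l}|x\cap T_{sl'}|.$$

For a word $v=(l_1,\dots,l_d)$ with $0\le d\le r$, put $\sigma_v:=\sum_{s\le d}\sigma_{sl_s}$. For regular $x$ we have $\sigma_v(x)=0$ if the address begins with $v$, and $\sigma_v(x)\le-1$ otherwise.

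*Assignment of the tests.* We place the following tests on distinct neurons outside the zones.

(i) Each of the functions $1-|x\cap T_s|$ and $\sigma_{sl}$ is carried by $k+1$ neurons. A state passes all of them exactly when it is regular.

(ii) Each word $v$ of length less than $r$ has the *guard* test $k\sigma_v(x)+|x\cap Y_v|$. Here $Y_v$ is the set of neurons assigned in (ii) or (iii) to the $q$ extensions of $v$ by one letter. The guard of the empty word is carried by $k+1$ neurons, and every other guard by one.

(iii) Each address $v$ has $t+1$ *checkers*, with the tests

$$K\sigma_v(x)+u_{vi}\cdot x-k\quad(i=1,\dots,t),\qquad K\sigma_v(x)-\sum_{i=1}^tu_{vi}\cdot x-tk.\tag{4.4}$$

The integer vectors $u_{vi}$ are chosen in section 4.3, and $K:=tk\max_{v,i}\|u_{vi}\|_\infty$.

This uses $(t+1)q^r+O(q^{r-1}+kq)\le(1-\varepsilon+o(1))n$ neurons. All other neurons carry the test $0$.

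Call $x$ *admissible* if it is regular and avoids $Y_v$ for every proper initial segment $v$ of its address. A state $x\in\mathcal F$ is regular and passes the guard of the empty word. The next guard along its address is therefore inactive, so by (4.3) $x$ passes that test too. By induction, $x$ is admissible and the checkers of its address are inactive.

Conversely, an admissible state passes (i), (ii) and the checkers of all other addresses. Thus

$$\mathcal F=\{\text{admissible states that pass (4.4) for their own address}\}.\tag{4.5}$$

### 4.3. Spurious and unstable states

*The buckets.* Let $S_v$ consist of the regular memory states with address $v$ that have at least $0.9k$ active neurons outside the zones.

Consider a random state and $d$ given zones. The probability that its first active neurons in these zones have positions $j_1,\dots,j_d$ is

$$\binom{n-J-d}{k-d}\Big/\binom nk\le p^d(1-J/n)^{k-d}\le(1+o(1))\prod_{s=1}^dpe^{-pj_s},\tag{4.6}$$

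where $J=\sum_sj_s=o(n)$. So each address has probability at most $(1+o(1))q^{-r}$, and by (4.2) the mean of $\sharp S_v$ is at most $(1-3\varepsilon+o(1))n$. Put $N:=n-rh$. By the Chernoff bound, whp $\sharp S_v\le(1-\varepsilon)N$ for all $v$.

Condition on the parts of the memory states inside the zones. These determine the buckets, and the parts outside the zones are independent uniform sets of given sizes. Propositions 3 and 4 fail with probability $o(1/N)$, so whp they apply to all buckets at once, the latter in the narrow range. Let

$$\rho:=\min\{\mathrm{dist}(x,\mathrm{span}\,S_v):\ v\text{ an address},\ x\in\mathcal M_k\setminus S_v\}.$$

We claim that $\rho>0$. If $x\in\mathcal M_k$ lies in the span of $S_v$, then $\alpha_0x=\sum_\mu\alpha_\mu\xi^\mu$ with $\xi^\mu\in S_v$ and integer coefficients that have no common factor. By proposition 3 the $\xi^\mu$ are independent modulo 2, so $\alpha_0$ is odd. Then $x$ is a sum of members of $S_v$ modulo 2. Since $|x|=k$, the same proposition shows that this sum has one term. Hence $x\in S_v$.

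In the narrow range we even have $\rho\ge\tau/(4n)$, with $\tau$ from proposition 4. Indeed, suppose that $\|x-\sum_\mu\alpha_\mu\xi^\mu\|<\tau/(4n)$ with real coefficients. At most $k$ coordinates of the sum then have modulus $\tau/(4n)$ or more. By proposition 4, all $|\alpha_\mu|$ but the largest are below $1/(4n)$. So $x$ differs by less than 1 in every coordinate from a multiple of a single $\xi\in S_v$. This forces $x\subseteq\xi$, and thus $x=\xi$.

*Spurious states.* Let $g_{v1},\dots,g_{vt}$ be independent standard Gaussian vectors in the orthogonal complement of $S_v$. Put $Q:=3tkn\,2^{L/t}/\rho$, and obtain $u_{vi}$ by rounding the entries of $Qg_{vi}$ to the nearest integers. For $x\in S_v$ we have $|u_{vi}\cdot x|\le k/2$, so $x$ passes (4.4).

If a state $x\notin S_v$ with address $v$ passes (4.4), then $-2tk\le u_{vi}\cdot x\le k$, and hence $Q|g_{vi}\cdot x|\le3tk$, for every $i$. The numbers $g_{vi}\cdot x$ are independent Gaussians with standard deviation at least $\rho$. This event therefore has probability at most

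$$\Big(\frac{3tk}{Q\rho}\Big)^t\le\frac{2^{-L}}n.$$

Summing over $x$ and using (4.5), whp $\mathcal F\subseteq S$.

Whp all entries of the $g_{vi}$ have modulus at most $n$. In the narrow range the weights are then integers of modulus at most $2^b$ with

$$b=L/t+O(\ln n\,\ln^2k).\tag{4.7}$$

*Unstable states.* An admissible member of $S_v$ is stable. A memory state can thus be unstable only in one of four ways.

- It misses a zone. This has probability at most $re^{-\omega}$.
- It has a second active neuron in the first block it meets in some zone. By (4.6) with $d=1$, this has probability at most $\sum_{s,l}\frac2q\cdot\frac{k\,\sharp T_{sl}}{n-h}=O(\omega/q)$.
- It has more than $k/10$ active neurons in the zones. This has probability at most $2^k(rh/n)^{k/10}\le e^{-k}$.
- It meets one of the $r$ sets $Y_v$ along its address. Given its part in the zones, this has probability at most $rq(t+1)k/N$.

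Consequently

$$\mathrm E\,\sharp(S\setminus\mathcal F)=O(\eta M),\qquad\eta:=e^{-\sqrt k}+\frac{\ln n}q+\frac{kqt}n\to0.$$

By (3.1), criterion (2.2) holds. In the narrow range $q$ has order $\sqrt{n/t}$ and $L\le k\,\mathrm{ld}\,n$, so

$$\frac{\eta ML}{n^2}=O\Big(k\ln n\,\Big(e^{-\sqrt k}+\frac k{\sqrt n}\Big)\Big)\to0,\tag{4.8}$$

and (2.1) holds as well.

The choice $t=1$ completes the proof of theorem 1. By (4.7) it also gives the last assertion of theorem 2.

For the first assertion of theorem 2 take $t=\lceil L/((1-\varepsilon)b)\rceil$. Then $t\to\infty$ and $t\le k$ for large $n$, and by (4.7) the weights have modulus at most $2^b$. The largest $M$ in (4.2) gives $I(S)/n^2\sim(1-4\varepsilon)(1-\varepsilon)b$. This proves theorem 2. □

### 4.4. Symmetric weights

Take $r=2$, $t=1$, $q=\lfloor\sqrt{(1-\varepsilon)n/4}\rfloor$ and $M\le(1-4\varepsilon)n^2/8$. Place all tests in a set $U$ of $\lfloor n/2\rfloor$ neurons outside the zones. Let $V$ be the complement of $U$, and let $V_0$ be the part of $V$ outside the zones. With $k':=\lfloor0.55k\rfloor$, add $|x\cap V_0|-k'$ to the tests (i).

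Let $S_v$ now consist of the regular memory states $\xi$ with address $v$ and $0.8k'\le|\xi\cap V_0|\le k'$. The last condition fails with probability $e^{-\Omega(k)}$. As before, whp $\sharp S_v\le(1-\varepsilon)\sharp V_0$ for all $v$, and proposition 3 applies on $V_0$ with $k'$ in place of $k$.

Number $U$ so that the two checkers of each address are consecutive, and put $z_j:=(-2)^j$. The number $z\cdot x_U$ determines the restriction $x_U$.

The restrictions $\xi_V$ of the members of $S_v$ are linearly independent. We can therefore choose $u_v\in\mathbb R^V$ such that

$$\psi_v(x):=u_v\cdot x_V+z\cdot x_U$$

vanishes on $S_v$. For a generic such choice, $\psi_v(x)=0$ implies that $x_V$ lies in the span of the $\xi_V$. If moreover $x$ passes (i), the argument modulo 2 of section 4.3 gives $x_V=\xi_V$ for some $\xi\in S_v$. Then $z\cdot x_U=z\cdot\xi_U$, so $x=\xi$.

Put $e_{ij}:=1$ if one of $i,j$ carries the guard of a word $v$ and the other lies in $Y_v$, and $e_{ij}:=0$ otherwise. Write $e_j(x):=\sum_ie_{ij}x_i$. Replace the test of $j\in U$ by

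$$\begin{aligned}&K_1\big(\phi_j(x)-\tfrac12\big)+z_j\,(z\cdot x_U)&&\text{for type (i), or if }\phi_j=0,\\&K\sigma_v(x)+K_1\big(e_j(x)-\tfrac12\big)+z_j\,(z\cdot x_U)&&\text{for a guard of }v,\\&K\sigma_v(x)+K_1e_j(x)+z_j\,\psi_v(x)&&\text{for a checker of }v.\end{aligned}$$

Here $K_1>2\max|z_j\,(z\cdot x_U)|$, and $K$ exceeds the total modulus of the other terms.

For $j\in U$ let $c_{ij}$ be the coefficient of $x_i$ in the test of $j$. On $U\times U$ this equals $z_iz_j+K_1e_{ij}$, which is symmetric. Define the weights from $U$ to $V$ by symmetry, and let those within $V$ be zero. Choose the thresholds so that an inactive neuron of $U$ fires exactly when its test is positive, and an inactive neuron of $V$ never fires. Finally raise the self-couplings until active neurons always remain active.

As before, a state $x\in\mathcal F$ passes (i), is admissible, and passes both checkers of its address $v$. Their factors $z_j$ have opposite signs and $e_j(x)\ge0$, so $\psi_v(x)=0$. Hence $x\in S_v$.

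Conversely, an admissible member of $S_v$ is stable if it avoids the $k+1$ carriers of the guard of the empty word, since then $e_j(x)=0$ along its address. The additional loss probability is $O(k^2/n)$, which does not affect (4.8). This proves theorem 3. □

## 5. Discussion

### 5.1. Relation to earlier capacity results

For $k=a\ln n$, the activity used for the clipped Hebb rule in [1], theorem 1 gives $C\sim a\ln^2n/(2\ln2)$. The number of memory states rises from order $n^2/\ln^2n$ to $n^2/2$, with the same retrieval procedure and quality criterion. The independence assumption made in [1] is not needed.

There is no conflict with the local learning bound of Palm [4], since our process is not local. Nor is there a conflict with Gardner's value $1/(2\ln2)$ [2], which concerns independent activities without self-couplings. At fixed activity, forbidding self-couplings is no restriction: subtracting $c_{jj}$ from every $c_{ij}$ and $kc_{jj}$ from $\Theta_j$ leaves the update on $\mathcal M_k$ unchanged. Stability alone is therefore trivial in this model, and the capacity is set by the exclusion of spurious states.

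Later analyses of sparse memories with Hebbian, clipped or Bayesian rules [5–8] give a bounded number of bits per matrix entry. The diverging capacities in [5] are counted per non-silent synapse, and the larger loads in [9] use higher-order interactions. Familiarity networks hold of order $n^2$ patterns, but at a fixed false alarm rate [10, 11]. At that load they accept a positive fraction of all states.

For dense patterns, Xie [12], sharpening Odlyzko [13], shows that up to $n-1$ random memories and their negatives are the only ground states of the Kanter–Sompolinsky Hamiltonian. Counting networks as in (3.3) goes back at least to [14]. Here it yields only $C\le(1+o(1))L$, twice the true value.

### 5.2. Origin of the methods

Enclosing about $n$ points between two parallel hyperplanes is a device of Baum [15] for layered networks. Solving one linear system per bucket is familiar from hashing [16].

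Proposition 1 is a form of the container lemma of Braverman, Kol, Moran and Saxena [17], which rests on Clarkson's triangulation [18]. We include a proof because the exponent must be $n$ and not merely $O(n)$. Proposition 3 is a variant of Calkin's theorem on constant weight vectors [19]. The division into steep and flat vectors in proposition 4 is standard for smallest singular values [20].

### 5.3. Limits of the results

Like the definition in [1], our results examine only the fixed points in $\mathcal M_k$. The networks of section 4 recognize their memory states, but they are not built to correct errors, and they may have fixed points of other activities. We make no claim about the capacity of iterative retrieval from distorted cues.

Two constants remain open in the narrow range. For symmetric weights the optimal load lies between $n^2/8$ and $n^2/2$. For weights of $(1+o(1))L/t$ bits with fixed $t\ge2$, it lies between $n^2/(t+1)$ and $n^2/t$ by (4.7) and (3.3).

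## Appendix 1. Half-spaces

For $m$ vectors $x\in\mathbb R^n$, let $f(m,n)$ be the largest possible number of sign vectors $(\mathrm{sgn}\,w\cdot x)_x$ as $w$ varies. Adding one hyperplane at a time gives $f(m,n)\le f(m-1,n)+2f(m-1,n-1)$. By induction,

$$f(m,n)\le(2m+1)^n.\tag{A1}$$

**Proposition 1.** *Let $n$ be large and $0<\delta<1$. There is a family $\mathcal G$ of at most $(n^4/\delta)^n$ maps $g:\mathcal M_k\to\{0,1,*\}$, each equal to $*$ on at most a fraction $\delta$ of $\mathcal M_k$, with the following property. For every $w\in\mathbb R^n$ some $g\in\mathcal G$ satisfies $g(x)\in\{H[w\cdot x],*\}$ for all $x$.*

*Proof.* The *crossing set* of at most $n$ vectors $v_i$ consists of the $x\in\mathcal M_k$ for which the numbers $v_i\cdot x$ include a positive and a negative one. By (A1) there are at most $e^{n^3}$ crossing sets. A random sample of $\lceil n^3/\delta\rceil$ states misses a given set of density greater than $\delta$ with probability less than $e^{-n^3}$. So some sample meets all crossing sets of density greater than $\delta$. Adding the unit vectors to it gives a set $Y$ with $\sharp Y\le2n^3/\delta$.

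The hyperplanes $y^\perp$, $y\in Y$, divide $\mathbb R^n$ into closed polyhedral cones of all dimensions, called faces. No face contains a line. In every face $F\ne\{0\}$ fix a nonzero vector $v(F)$.

Given $w\ne0$, let $F_1$ be the smallest face containing $w$. Subtract from $w$ the largest multiple of $v(F_1)$ that leaves it in $F_1$. This multiple is positive and finite, and the remainder lies in a smaller face. Iteration gives

$$w=\sum_i\alpha_i\,v(F_i),\qquad\alpha_i>0,\qquad F_1\supsetneq F_2\supsetneq\cdots.$$

For $w=0$ take the empty chain.

All $v(F_i)$ lie in $F_1$, so their crossing set avoids $Y$ and has density at most $\delta$. Put $g=*$ on this set and $g(x)=H[\sum_iv(F_i)\cdot x]$ elsewhere. Then $g$ has the required property and depends only on the chain.

Every chain is part of a maximal chain, which has one face in each dimension. The linear spans of these faces arise from $\mathbb R^n$ by $n$ successive intersections with hyperplanes $y^\perp$, which gives at most $(\sharp Y)^n$ choices. Given the spans, there are at most two choices for each face once the next smaller face is known, one on each side of its span. A maximal chain has $2^n$ subchains of nonzero faces. Hence $\sharp\mathcal G\le(4\,\sharp Y)^n\le(n^4/\delta)^n$. □

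In the next proposition a half-space is any convex set with convex complement.

**Proposition 2.** *Let $B\subseteq\{0,1\}^n$ and $R>0$. Call a tuple of points of $B$ shallow if it lies in a half-space containing at most $R$ points of $B$. There are at most $(m+1)^n\,m!\,R^m$ shallow $m$-tuples.*

*Proof.* The sum of an $m$-tuple takes at most $(m+1)^n$ values. We show by induction on $m$ that at most $m!\,R^m$ shallow tuples have a given sum $z$. The case $m=0$ is trivial.

If such a tuple exists, fix one and let $\mathcal H$ be its half-space. Then $z/m\in\mathcal H$. Since the complement of $\mathcal H$ is convex, every tuple in $B$ with sum $z$ has an entry in $\mathcal H\cap B$. There are at most $mR$ choices for the position and value of this entry. The other entries form a shallow $(m-1)$-tuple with a known sum. □

## Appendix 2. Sparse random vectors

Let $y^1,\dots,y^m\in\{0,1\}^N$ be independent rows, with $y^\mu$ uniform among the vectors with $k_\mu$ ones. Assume that

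$$m\le(1-\varepsilon)N,\qquad0.8k\le k_\mu\le k,\qquad k\to\infty,\qquad k=o(N).$$

The number of *repeats* of a set of rows is its total number of ones minus the number of columns it occupies.

We use the following comparison twice. By Stirling's formula, a row with independent identically distributed entries and an integer mean number $k''\le k$ of ones has exactly $k''$ ones with probability at least $1/k$. Given this event, it is uniform. In an upper bound on a probability we may therefore give $j$ rows independent entries, at the cost of a factor $k^j$.

**Proposition 3.** *There is an absolute constant $c_0>0$ such that, with probability $1-o(1/N)$:*

*(a) any $j\le c_0N/k$ rows have fewer than $jk/20$ repeats;*

*(b) the sum modulo 2 of any two or more rows has more than $k$ ones.*

*Proof.* (a) Reveal the ones of $j\ge2$ rows one at a time. Each falls in an occupied column with conditional probability at most $\theta:=2jk/N\le2c_0$. For small $c_0$ and large $k$, the probability that some $j$ rows violate (a) is at most

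$$\binom mj2^{jk}\theta^{jk/20}\le\big(2ek\,2^k\theta^{k/20-1}\big)^j\le\theta^{jk/40}.$$

Since $\theta^j$ decreases with $j$ in this range, the sum over $j$ is at most $N(4k/N)^{k/20}=o(1/N)$.

(b) For $2\le j\le c_0N/k$, part (a) leaves at least $0.7jk>k$ columns that are occupied exactly once.

For larger $j$ put $j_0:=\lceil N/\sqrt k\rceil$ and $j':=\min(j,j_0)$. Condition on all but $j'$ of the rows and give these independent entries, at a cost of at most $k^{j_0}=e^{o(N)}$. The coordinates of the sum are now independent, and each has a prescribed parity with probability at most $\frac12(1+e^{-j'k/N})$. There are $e^{o(N)}$ vectors with at most $k$ ones. So a given set of $j$ rows violates (b) with probability at most

$$e^{o(N)}\Big(\frac{1+e^{-j'k/N}}2\Big)^N.$$

For $j\le j_0$ this is $e^{-\Omega(N)}$, and there are $e^{o(N)}$ such sets. For $j>j_0$ it is $2^{-N+o(N)}$, and there are at most $2^{(1-\varepsilon)N}$ such sets. □

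**Proposition 4.** *Suppose also that $a\ln N\le k\le N^{1/4}$ and $k_\mu\ge0.9k$. Let $\tau:=\exp(-A\ln N\ln^2k)$ with a sufficiently large constant $A$. With probability $1-o(1/N)$ the following holds for every $\alpha\in\mathbb R^m$ whose second largest modulus is 1: more than $k$ coordinates of $\sum_\mu\alpha_\mu y^\mu$ have modulus at least $\tau$.*

*Proof.* We may assume proposition 3(a). We may also assume that no column has more than $k^2$ ones, which fails with probability at most $N(e/k)^{k^2}$.

Let $\alpha_1^*\ge\alpha_2^*\ge\cdots$ be the ordered moduli, continued by zeros, and rank the rows accordingly. Let $s_0$ be the largest power of two not exceeding $c_0N/k$, and put $\tau_0:=(2k^2)^{-\mathrm{ld}N}$.

(i) *Steep vectors.* Suppose that $\alpha_{2s}^*\le\alpha_s^*/(2k^2)$ for some power of two $s$ with $2\le s\le s_0/2$. For the least such $s$ we have $\alpha_s^*\ge\tau_0$.

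Among the leading $2s$ rows, fewer than $sk/5$ ones lie in shared columns. So the leading $s$ rows occupy at least $0.7sk>k$ columns that are unshared among these $2s$ rows. In each such column the sum has modulus at least $\alpha_s^*-k^2\alpha_{2s}^*\ge\tau_0/2\ge\tau$.

If there is no such $s$, then $\alpha_{s_0}^*\ge\tau_0$. Setting the largest coefficient to zero changes at most $k$ coordinates of the sum. Call $\alpha$ *flat* if $\|\alpha\|_\infty\le1$ and at least $s_0-1$ of its entries have modulus at least $\tau_0$. It remains to show that every flat $\alpha$ gives more than $2k$ coordinates of modulus at least $\tau$.

(ii) *A net for the exceptions.* Split the columns into sets $J_1,J_2$ with $\sharp J_2=\lfloor\varepsilon N/2\rfloor$. Call a row *good* if it has between $\varepsilon k/4$ and $\varepsilon k$ ones in $J_2$. A row is bad with probability $e^{-\Omega(k)}$. So, except with probability $e^{-N^{1/4}}$, at most $N/k^3$ rows are bad.

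Let $\Xi$ be the matrix of the rows restricted to $J_1$. Condition on its row sums and apply proposition 3(b), with $\varepsilon/2$ in place of $\varepsilon$, to its good rows. With probability $1-o(1/N)$ this gives $\mathrm{rank}\,\Xi\ge m-N/k^3$. Fix such a $\Xi$.

The product of the nonzero eigenvalues of $\Xi\Xi^{\mathsf T}$ is a positive integer, and every eigenvalue is at most $k^3$. So the space $E$ spanned by the eigenvectors with eigenvalue below $\tau$ has dimension

$$d\le\frac N{k^3}+\frac{3N\ln k}{\ln(1/\tau)}.$$

By the singular value decomposition there is a linear map $\Phi$ of norm at most $\tau^{-1/2}$ such that $\Phi\Xi^{\mathsf T}$ is the orthogonal projection onto $E^\perp$.

Suppose that a flat $\alpha$ gives at most $2k$ coordinates of modulus at least $\tau$. Then $\Xi^{\mathsf T}\alpha$ is within distance $\tau\sqrt N$ of $\mathbb R^Z$ for some set $Z$ of $2k$ columns. Hence $\alpha$ is within $\sqrt{\tau N}$ of the space $E+\Phi\mathbb R^Z$.

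Put $\kappa:=\tau_0/(8N)$, which exceeds $2\sqrt{\tau N}$ for large $N$. In each of these spaces take a $\kappa/2$-net of the ball of radius $\sqrt N$. Their union depends only on $\Xi$ and contains a point within $\kappa$ of $\alpha$. Since $\ln(1/\kappa)=O(\ln N\ln k)$, its size is at most

$$N^{2k}\big(5\sqrt N/\kappa\big)^{d+2k}=\exp\big(O(N/A)+o(N)\big).$$

(iii) *The remaining columns.* Fix a net point $\alpha'$ with at least $s_0-1$ entries of modulus at least $\tau_0/2$. Choose $s_0/2$ good rows among these. Condition on the other rows, and give the chosen rows independent entries on $J_2$, at a cost of at most $k^{s_0}=e^{o(N)}$.

Each of these entries equals 1 with a probability between $k/(2N)$ and $3k/N$. So there is a constant $c_1>0$ such that a column of $J_2$ receives no one from the chosen rows with probability at least $c_1$, and exactly one with probability at least $c_1$. Whatever the other rows contribute, one of these two events gives that coordinate of $\sum_\mu\alpha_\mu'y^\mu$ a modulus of at least $\tau_0/4$.

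The columns are independent. Hence, except with probability $e^{-c_2N}$, more than $2k$ coordinates have modulus at least $\tau_0/4$, where $c_2>0$ does not depend on $A$. For large $A$ the union bound makes this hold for all such net points, except with probability $e^{-\Omega(N)}$.

Passing from $\alpha'$ to $\alpha$ changes each coordinate by at most $\kappa\sqrt N\le\tau_0/8$. More than $2k$ coordinates therefore keep a modulus of at least $\tau_0/8\ge\tau$, so no exception exists. □
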